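\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Entropy Balancing for Multivariate Continuous Treatments:\\
A Corrected Limit Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropy balancing is a common way to adjust for confounding in observational data. The main theorem of Chen and Zhou (2022) states that, for multivariate continuous treatments, least squares with entropy balancing weights is consistent for the causal parameter and asymptotically normal with a given covariance matrix. That theorem cannot be proved as stated, because both of its parts are false. We give counterexamples, and then a short proof of a corrected theorem for the same estimator, with the true limit and the true covariance. The main step is one comparison of the optimal weights with explicit feasible weights, which gives existence, convergence and linearization together. We also show that the balancing weights converge to the stabilized weights only when treatments and covariates are independent. Nevertheless, the slope of a linear causal effect is doubly robust.
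\end{abstract}

\noindent\textbf{Keywords}: asymptotic normality; calibration; causal inference; entropy balancing; multivariate continuous treatments.

\section{INTRODUCTION}

Weighting methods adjust for confounding by making an observational sample resemble a randomized one. Entropy balancing was introduced for a binary treatment \citep{hain} and later adapted to a continuous one \citep{veg,tub}. \citet{cz} extended it to a vector of continuous treatments, under the name EBMT. Their Theorem 1 asserts consistency and asymptotic normality of the resulting weighted least squares estimator. The assertion is false under their assumptions. Our aim is to find what does hold for this estimator and to prove it as simply as possible. We refer throughout to the arXiv version of May 2022.

The difficulty in any such proof is that the weights are defined implicitly and depend on the whole sample. Chen and Zhou appeal to a convergence theorem of \citet{ai}. That theorem concerns a growing set of balancing functions which approximates the logarithm of the stabilized weight, whereas EBMT uses a fixed set. For a fixed set, the closest earlier analysis is that of \citet{zp}, for a binary treatment. They prove feasibility by a convex hull argument, and then apply Z-estimation theory jointly to the Lagrange multipliers and the parameter of interest. \citet{bah} study the weights for a continuous treatment through the dual problem, and the recent analysis of \citet{zr} also linearizes the multiplier. That calibrated weights act asymptotically like linear regression weights goes back to \citet{ds}; see \citet{kim} for exponential tilting and its one-step version. The residual form of our covariance matrix is therefore a familiar one \citep{hi,ssh}. It is also known that removing correlations need not remove confounding \citep{tub,hul}.

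We make three contributions. First, we disprove both parts of the theorem of Chen and Zhou, and show that the convergence of weights used in their proof fails whenever treatments and covariates are dependent. Second, we prove a corrected theorem by one chain of inequalities, displayed in (\ref{key}), followed by the usual least squares argument. The chain combines the invariance of entropy projections under exponential tilting \citep{csi} with the classical ordering of the Hellinger, Kullback--Leibler and chi-square divergences \citep[Section 2.4]{tsy}. It replaces the convex hull argument, the sample dual problem, and the consistency proof and expansion of the multiplier. The only limit theorems we import are the central limit theorem and the ordinary and uniform laws of large numbers. Third, we give two conditions, either of which makes the estimated slope consistent for the causal slope.

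Section 2 describes the counterexamples. Section 3 defines the estimator and gives two propositions on the weights. Section 4 contains the original claim and its correction, and Section 5 treats variance estimation. Section 6 concludes. The proofs are in the Appendix.

\section{MOTIVATING EXAMPLES}

Fix any $p,q\ge1$. Let the treatments $T\in\R^p$ and the covariates $X\in\R^q$ have density
\begin{equation}\label{design}
1+c\,t_1(x_1^2-1)
\end{equation}
with respect to the uniform distribution on $[-\sqrt3,\sqrt3]^{p+q}$. Both marginal distributions are uniform, so each coordinate has mean zero and variance one. Let $\varepsilon\sim N(0,1)$ be independent of $(T,X)$. We fit the model $s(t;\theta)=\theta't$ with $\theta\in[-1,1]^p$. In both examples the treatment has no effect, so the model is correct and the causal parameter is $\theta^*=0$.

\medskip\noindent\textbf{Example 1.} Take $c=1/4$ and $Y(t)=X_1^2-1+\varepsilon$. The treatments are already uncorrelated with the covariates, so EBMT makes no adjustment in the limit. The confounding through $X_1^2$ remains, and the estimator converges to $(1/5,0,\dots,0)'$.

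\medskip\noindent\textbf{Example 2.} Take $c=0$ and $Y(t)=\kappa X_1+\varepsilon$ with $\kappa\in\R$. This is a randomized experiment. The estimator is consistent and its asymptotic covariance is $I_p$, while the formula of Chen and Zhou gives $4(1+\kappa^2)I_p$. Deleting the factor 4 therefore does not repair the formula.

\medskip
Both examples satisfy all the assumptions of Chen and Zhou. These statements are verified in Appendix A.4.

\section{ENTROPY BALANCING FOR MULTIVARIATE TREATMENTS}

\subsection{Notation and assumptions}

We observe $n$ independent copies $(Y_i,T_i,X_i)$ of $(Y,T,X)$, and $Y(t)$ denotes the potential outcome. The supports of $T$ and $X$ are $\mathcal T$ and $\mathcal X$. As in \citet{cz}, the variables are standardized, so that $\E T=0$ and $\E X=0$. We write $\Pn$ for the sample average, so that $\Pn(z\phi)=n^{-1}\sum_i z_i\phi(Y_i,T_i,X_i)$ for $z\in\R^n$. The stabilized weight is $w(t,x)=f(t)/f(t\mid x)$. Assumptions 1--6 are those of Chen and Zhou, with their numbering.

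\medskip\noindent\textbf{Assumption 1 (Ignorability).} $T\perp Y(t)\mid X$ for each $t\in\mathcal T$.

\medskip\noindent\textbf{Assumption 2 (Positivity).} Given $X$, the treatment has a Lebesgue density $f(t\mid X)$ that is positive on $\mathcal T$.

\medskip\noindent\textbf{Assumption 3 (SUTVA).} Units do not interfere, and $Y=Y(T)$.

\medskip\noindent\textbf{Assumption 4.} The sets $\mathcal T$ and $\mathcal X$ are compact, and $0<a_1\le w\le a_2<\infty$ on $\mathcal T\times\mathcal X$.

\subsection{The balancing weights}

Put
\[
g=(\operatorname{vec}(TX')',T',X')',\qquad G=(1,g')',\qquad e=(1,0,\dots,0)'.
\]
Weighting the law of $(T,X)$ by $w$ gives the product law $P_T\otimes P_X$. Hence
\begin{equation}\label{wG}
\E(wG)=e.
\end{equation}
The EBMT weights $\hat w=(\hat w_1,\dots,\hat w_n)$ solve
\begin{equation}\label{primal}
\min_z\ \sum_{i=1}^n z_i\log z_i\qquad\text{subject to}\qquad \Pn(zG)=e,\quad z_1,\dots,z_n>0.
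\end{equation}
We have multiplied the weights of Chen and Zhou by $n$, so that they average one. This does not change the least squares estimator.

We may suppose that the coordinates of $G$ are linearly independent as random variables. Indeed, if $c_0+c'g=0$ almost surely with $(c_0,c)\neq0$, then $c_0=0$ by (\ref{wG}). One coordinate of $g$ can then be deleted without changing (\ref{primal}).

\medskip\noindent\textbf{Proposition 1.} \emph{Under Assumptions 2 and 4, there is a unique function of the form $\pi=\exp(\lambda'G)$ such that $\E(\pi G)=e$.}

\medskip
Since $G$ is bounded, $\pi$ is bounded above and away from zero. The values $\pi_i=\pi(T_i,X_i)$ satisfy the sample constraints only approximately, but a linear correction makes them exact. Define
\begin{equation}\label{u}
\xi=\{\Pn(\pi GG')\}^{-1}\{e-\Pn(\pi G)\},\qquad u_i=\pi_i(1+\xi'G_i).
\end{equation}
Then $\Pn(uG)=e$. The next result says that the optimal weights are very close to these explicit ones.

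\medskip\noindent\textbf{Proposition 2.} \emph{Under Assumptions 2 and 4, problem (\ref{primal}) has a unique solution with probability tending to one, and}
\[
\sum_{i=1}^n(\hat w_i-u_i)^2=O_p(n^{-1}),\qquad \max_{i\le n}|\hat w_i-\pi_i|=O_p(n^{-1/2}).
\]

The two propositions are proved in Appendices A.1 and A.2.

\subsection{Causal effect estimation}

Let $s(t;\theta)$, $\theta\in\Theta\subset\R^J$, be a model for the causal effect function. The causal parameter $\theta^*$ is the minimizer, assumed unique, of
\[
\int_{\mathcal T}\E[\{Y(t)-s(t;\theta)\}^2]f(t)\,dt.
\]
With $\ell(\theta)=\{Y-s(T;\theta)\}^2$, the estimator is any measurable choice of
\[
\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\ \Pn\{\hat w\,\ell(\theta)\}.
\]
It may be defined arbitrarily when (\ref{primal}) has no solution. In view of Proposition 2, the corresponding population objects are
\[
M(\theta)=\E\{\pi\ell(\theta)\},\qquad \Theta^\dagger=\operatorname*{argmin}_{\theta\in\Theta}M(\theta).
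\]
When $s$ is differentiable, we put
\[
\psi(\theta)=\{Y-s(T;\theta)\}\nabla_\theta s(T;\theta)=-\tfrac12\nabla_\theta\ell(\theta).
\]

\section{LARGE SAMPLE PROPERTIES}

Chen and Zhou impose two further assumptions.

\medskip\noindent\textbf{Assumption 5.}
\begin{itemize}
\item[(i)] $\Theta$ is compact and contains $\theta^*$ in its interior.
\item[(ii)] $\ell$ is continuous in $\theta$, with $\E\sup_\theta\ell(\theta)<\infty$ and $\sup_\theta\E\{\ell(\theta)^2\}<\infty$.
\end{itemize}

\noindent\textbf{Assumption 6.}
\begin{itemize}
\item[(i)] The map $\theta\mapsto s(t;\theta)$ is of class $C^2$.
\item[(ii)] $\E\{w\psi(\theta)\}$ is differentiable, and $U=-\nabla_\theta\E\{w\psi(\theta)\}|_{\theta=\theta^*}$ is nonsingular.
\item[(iii)] For some $\delta,a,b>0$ we have $\E\sup_\theta|Y-s(T;\theta)|^{2+\delta}<\infty$ and, for all $\theta$ and all small $\delta_1>0$,
\[
\Big\{\E\sup_{\|\theta_1-\theta\|<\delta_1}|s(T;\theta_1)-s(T;\theta)|^2\Big\}^{1/2}<a\delta_1^b.
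\]
\end{itemize}

Their Theorem 1 consists of the following two claims.
\begin{itemize}
\item[(C1)] Assumptions 1--5 imply $\hat\theta\to_p\theta^*$.
\item[(C2)] Assumptions 1--6 imply $\sqrt n(\hat\theta-\theta^*)\to_d N(0,V)$, with
\[
V=4U^{-1}\E\{w^2\psi(\theta^*)\psi(\theta^*)'\}U^{-1}.
\]
\end{itemize}

Our correction of (C1) needs no new assumption. For the correction of (C2), we replace Assumption 6 by the following.

\medskip\noindent\textbf{Assumption 6$'$.}
\begin{itemize}
\item[(i)] The map $\theta\mapsto s(t;\theta)$ is of class $C^2$.
\item[(ii)] $\Theta^\dagger$ consists of one interior point $\theta^\dagger$ of $\Theta$, and $U_\dagger=-\E\{\pi\nabla_\theta\psi(\theta^\dagger)\}$ is nonsingular.
\item[(iii)] $\E\sup_{\theta\in N}\{\|\psi(\theta)\|^2+\|\nabla_\theta\psi(\theta)\|\}<\infty$ for some closed ball $N\subset\Theta$ of positive radius centered at $\theta^\dagger$.
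\end{itemize}

Part (ii) places the identification and nonsingularity conditions at the actual limit of the estimator. Part (iii) follows from Assumption 5 if the first two $\theta$-derivatives of $s$ are continuous in $(t,\theta)$, since they are then bounded. It does not follow from the literal wording of Assumptions 1--6. Some condition of this kind is needed, because those assumptions do not even make $V$ finite (Remark 2 in Appendix A.4).

\medskip\noindent\textbf{Theorem 1.}
\begin{itemize}
\item[(i)] \emph{Under Assumptions 1--5, $\operatorname{dist}(\hat\theta,\Theta^\dagger)\to_p0$.}
\item[(ii)] \emph{Under Assumptions 1--5 and 6$'$, $\sqrt n(\hat\theta-\theta^\dagger)\to_d N(0,\Sigma)$. Here, with $\psi=\psi(\theta^\dagger)$,}
\begin{align*}
\Sigma&=U_\dagger^{-1}\,\E\{\pi^2(\psi-\Gamma g)(\psi-\Gamma g)'\}\,U_\dagger^{-1},\\
\Gamma&=\E(\pi\psi g')\{\E(\pi gg')\}^{-1}.
\end{align*}
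\end{itemize}

The next theorem shows that the original claims cannot be recovered.

\medskip\noindent\textbf{Theorem 2.}
\begin{itemize}
\item[(i)] \emph{Examples 1 and 2 satisfy Assumptions 1--6. Claim (C1) fails in Example 1. Claim (C2) fails in Example 2, although $\pi=w$ there.}
\item[(ii)] \emph{Under Assumptions 2 and 4, $\pi=w$ almost surely if and only if $T$ and $X$ are independent.}
\item[(iii)] \emph{For every dependent pair $(T,X)$ satisfying Assumptions 2 and 4, there are bounded potential outcomes and a model $s$ for which Assumptions 1--6 hold and (C1) fails.}
\end{itemize}

The three differences between Theorem 1 and (C1)--(C2) correspond to three steps in the original proof. That proof uses $\hat w\to w$, whereas the limit is $\pi$. It transfers the limit law from the estimator with known weights using an error bound $o_p(1)$, where $o_p(n^{-1/2})$ is required; this loses the term $\Gamma g$. Finally, it takes the derivative of $2\E\{w\psi(\theta)\}$ to be $-U$ instead of $-2U$, which produces the factor 4.

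The limit $\theta^\dagger$ can still have a causal meaning. The following is an analogue of the double robustness result of \citet{zp}.

\medskip\noindent\textbf{Corollary 1.} \emph{Let Assumptions 1--5 hold with $s(t;\theta)=\theta_0+\theta_1't$ and $\E\{Y(t)\mid X\}=\beta't+r(X)$. Suppose that the minimizer of $M$ over $\R^{p+1}$ is interior to $\Theta$, and that at least one of the following holds:}
\begin{itemize}
\item[(a)] \emph{$r$ is affine;}
\item[(b)] \emph{$\log w(t,x)=A(t)+B(x)+t'Cx$ for a matrix $C$ and bounded functions $A,B$.}
\end{itemize}
\emph{Then Theorem 1(ii) applies, and $\theta_1^\dagger=\beta$.}

\medskip
Condition (b) holds, for example, when $T$ given $X$ follows a homoscedastic Gaussian linear model truncated to $\mathcal T$. Appendices A.3--A.5 prove the results of this section.

\section{VARIANCE ESTIMATION AND CONFIDENCE INTERVAL}

Assume the conditions of Theorem 1(ii), and define
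\begin{gather*}
\hat U=-\Pn\{\hat w\nabla_\theta\psi(\hat\theta)\},\qquad
\hat\Gamma=\Pn\{\hat w\psi(\hat\theta)g'\}\{\Pn(\hat wgg')\}^{-1},\\
\hat\Sigma=\hat U^{-1}\,\Pn\big[\hat w^2\{\psi(\hat\theta)-\hat\Gamma g\}\{\psi(\hat\theta)-\hat\Gamma g\}'\big]\,\hat U^{-1}.
\end{gather*}
Apply the uniform law (\ref{ulln}) of Appendix A.3, on the ball $N$, to $\nabla_\theta\psi$, $\psi g'$, $gg'$ and $\psi\psi'$. The limits are continuous in $\theta$ and $\hat\theta\to_p\theta^\dagger$, so $\hat\Sigma\to_p\Sigma$. If $\Sigma_{jj}>0$, the interval
\[
\hat\theta_j\pm z_{0.975}\,(\hat\Sigma_{jj}/n)^{1/2},
\]
where $z_{0.975}$ is the standard normal quantile, covers $\theta_j^\dagger$ with probability tending to $0.95$. Under Corollary 1, this gives valid intervals for the causal slopes.

\section{CONCLUSION AND DISCUSSION}

The EBMT estimator converges to the least squares parameter of the population weighted by $\pi$. Its asymptotic covariance involves only the part of the score that is not explained by the balancing functions. Both facts follow from comparing the optimal weights with a single feasible point.

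The results agree with the simulations of \citet{cz}. When both the treatment and the outcome are nonlinear in the covariates, their Table 1 reports an EBMT bias in one coefficient of $1.032$ at $n=500$ and $0.965$ at $n=1000$. Their reported intervals use the bootstrap, so they do not depend on the formula for $V$.

Example 1 also applies to their spline estimator $\hat s$, the least squares fit of $\hat wY$ on a spline basis in $T$. If the splines have order at least two, the normal equations give $\Pn\{\hat s(T)T\}=\Pn(\hat wYT)\to_p(1/5,0,\dots,0)'$. Hence $\hat s$ does not converge uniformly to the true effect function, which is zero. By Theorem 2(iii), consistency for all outcome models requires a different estimator, such as the one with a growing set of constraints in \citet{ai}. We have not studied whether the comparison argument also shortens the theory in that setting.

\section*{APPENDIX}

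Appendices A.1--A.3 contain the whole proof of the corrected theorem.

\subsection*{A.1\enspace Proof of Proposition 1}

Since $a_1\le w\le a_2$, there is a constant $K$ such that $\exp(y)-wy\ge a_1|y|-K$ for all real $y$. Therefore
\[
L(\lambda)=\E\{\exp(\lambda'G)-w\lambda'G\}\ge a_1\E|\lambda'G|-K.
\]
By linear independence, $\lambda\mapsto\E|\lambda'G|$ is a norm, so $L$ attains its minimum. As $G$ is bounded, $L$ is smooth, and its Hessian $\E\{\exp(\lambda'G)GG'\}$ is positive definite. Hence $L$ has exactly one critical point. By (\ref{wG}), the equation $\nabla L(\lambda)=0$ reads $\E\{\exp(\lambda'G)G\}=e$. \hfill$\square$

\subsection*{A.2\enspace Proof of Proposition 2}

The matrix $\E(\pi GG')$ is positive definite and $\E(\pi G)=e$. The law of large numbers and the central limit theorem give $\xi=O_p(n^{-1/2})$, and so
\[
\eta=\max_i|\xi'G_i|=O_p(n^{-1/2}).
\]
We work on the event that $\xi$ is defined and $\eta\le1$, whose probability tends to one. The compact convex set
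\[
F=\{z\in[0,\infty)^n:\Pn(zG)=e\}
\]
then contains $u$. The strictly convex function $\sum_i z_i\log z_i$, with $0\log0=0$, has a unique minimizer on $F$. Call it $\hat w$; we show below that it is positive.

Put $v_i=\pi_i\exp(\xi'G_i)=\exp\{(\lambda+\xi)'G_i\}$. These numbers lie in a fixed compact subinterval of $(0,\infty)$, and $|u_i-v_i|\le\pi_i\eta^2$.

For $z\ge0$ and $v>0$, let $d(z,v)=z\log(z/v)-z+v$. Applying $\log y\le y-1$ to $y=\sqrt{v/z}$ and to $y=z/v$ gives
\[
(\sqrt z-\sqrt v)^2\le d(z,v)\le (z-v)^2/v,
\]
and at $z=0$ all three terms equal $v$. For $z\in F$, the constraints give
\[
\sum_i d(z_i,v_i)=\sum_i z_i\log z_i-n(\lambda+\xi)'e-n+\sum_i v_i.
\]
Only the first term on the right depends on $z$, so $\hat w$ also minimizes the left side over $F$. Comparing $\hat w$ with $u$, we obtain
\begin{equation}\label{key}
\sum_i(\sqrt{\hat w_i}-\sqrt{v_i})^2\le\sum_i d(\hat w_i,v_i)\le\sum_i d(u_i,v_i)\le\sum_i\frac{(u_i-v_i)^2}{v_i}.
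\end{equation}
The right side is at most a constant times $n\eta^4$, which is $O_p(n^{-1})$.

In particular, $\max_i|\sqrt{\hat w_i}-\sqrt{v_i}|\to_p0$. With probability tending to one, all the $\hat w_i$ are therefore positive and bounded by a fixed constant, and $\hat w$ is the unique solution of (\ref{primal}). Multiplying the terms on the left of (\ref{key}) by the bounded factors $(\sqrt{\hat w_i}+\sqrt{v_i})^2$ gives $\sum_i(\hat w_i-v_i)^2=O_p(n^{-1})$. Since also $\sum_i(u_i-v_i)^2=O_p(n^{-1})$, the first bound follows. The second follows from the first and $|u_i-\pi_i|\le\pi_i\eta$. \hfill$\square$

\subsection*{A.3\enspace Proof of Theorem 1}

We use the uniform law of large numbers in the following form \citep[Lemma 2.4]{nm}. Let $\phi(\theta)$ be a measurable function of one observation that is continuous in $\theta$ on a compact set, with $\E\sup_\theta\|\phi(\theta)\|<\infty$. Then $\E\phi(\theta)$ is continuous and $\sup_\theta\|\Pn\phi(\theta)-\E\phi(\theta)\|\to_p0$.

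For such a $\phi$ and $k=1,2$, it follows that
\begin{equation}\label{ulln}
\sup_\theta\big\|\Pn\{\hat w^k\phi(\theta)\}-\E\{\pi^k\phi(\theta)\}\big\|\to_p0.
\end{equation}
Indeed, replacing $\hat w$ by $\pi$ changes the average by at most $\max_i|\hat w_i^k-\pi_i^k|\cdot\Pn\sup_\theta\|\phi(\theta)\|$, which is $o_p(1)$ by Proposition 2.

\medskip\noindent(i) By the definition of $\hat\theta$ and (\ref{ulln}),
\[
M(\hat\theta)-\min_\Theta M\le2\sup_{\theta\in\Theta}|\Pn\{\hat w\ell(\theta)\}-M(\theta)|\to_p0.
\]
For each $\delta>0$, the continuous function $M-\min_\Theta M$ is bounded away from zero on the compact set $\{\theta\in\Theta:\operatorname{dist}(\theta,\Theta^\dagger)\ge\delta\}$. This proves (i).

\medskip\noindent(ii) By (i), $\hat\theta$ is interior to $N$ with probability tending to one, and then $\Pn\{\hat w\psi(\hat\theta)\}=0$. Writing $\psi=\psi(\theta^\dagger)$, we get
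\begin{equation}\label{taylor}
\Pn(\hat w\psi)=U_n(\hat\theta-\theta^\dagger),\qquad
U_n=-\int_0^1\Pn\big\{\hat w\nabla_\theta\psi\big(\theta^\dagger+\tau(\hat\theta-\theta^\dagger)\big)\big\}\,d\tau.
\end{equation}
By (i) and (\ref{ulln}), $U_n\to_pU_\dagger$.

Proposition 2 and the Cauchy--Schwarz inequality give $\Pn\{(\hat w-u)\psi\}=O_p(n^{-1})$. Substituting (\ref{u}), we find
\[
\Pn(\hat w\psi)=\Pn(\pi\psi)+\Pn(\pi\psi G')\{\Pn(\pi GG')\}^{-1}\{e-\Pn(\pi G)\}+O_p(n^{-1}).
\]
Assumption 6$'$(iii) allows differentiation under the expectation, so $\E(\pi\psi)=-\frac12\nabla M(\theta^\dagger)=0$. Also $\E\pi=1$ and $\E(\pi g)=0$. Hence
\[
\Pn(\pi\psi G')\{\Pn(\pi GG')\}^{-1}\to_p
\big(0,\ \E(\pi\psi g')\big)\begin{pmatrix}1&0\\0&\E(\pi gg')\end{pmatrix}^{-1}=(0,\ \Gamma).
\]
Since $e-\Pn(\pi G)=O_p(n^{-1/2})$, we conclude that
\begin{equation}\label{linear}
\Pn(\hat w\psi)=\Pn\{\pi(\psi-\Gamma g)\}+o_p(n^{-1/2}).
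\end{equation}
The vector $\pi(\psi-\Gamma g)$ has mean zero and finite variance. The central limit theorem, (\ref{taylor}) and (\ref{linear}) now give (ii). \hfill$\square$

\subsection*{A.4\enspace Proof of Theorem 2}

(i) On the cube, $|t_1(x_1^2-1)|\le2\sqrt3$. For $c\in\{0,1/4\}$ the density (\ref{design}) therefore lies between $1-\sqrt3/2$ and $1+\sqrt3/2$. Its reciprocal is $w$, so Assumptions 2 and 4 hold. Assumptions 1 and 3 hold by construction.

Since $\E Y(t)=0$ and $\E(TT')=I_p$, the criterion defining $\theta^*$ is a constant plus $\|\theta\|^2$. Thus $\theta^*=0$, and $U=\E(wTT')=I_p$. The remaining parts of Assumptions 5 and 6 hold because $s$ is linear, $T$ is bounded and $Y$ has moments of all orders.

Write $\E_0$ for expectation under the uniform law, and let subscripts denote coordinates. By symmetry, $\E_0\{X_k(X_1^2-1)\}=0$ for every $k$. Hence $\E(TX')=0$ and $\E G=e$, so $\pi=1$ in both examples by Proposition 1. Consequently
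\[
M(\theta)=\E Y^2-2\theta'\E(YT)+\|\theta\|^2.
\]

In Example 1 we have $\E_0\{(X_1^2-1)^2\}=9/5-1=4/5$, and so
\[
\theta^\dagger=\E(YT)=\tfrac14\,\E_0\{(X_1^2-1)^2\}\,\E_0(T_1T)=(1/5,0,\dots,0)'.
\]
By Theorem 1(i), $\hat\theta$ converges to this vector, contrary to (C1).

In Example 2 we have $\pi=w=1$, $\theta^\dagger=0$ and $U_\dagger=I_p$, and Assumption 6$'$ holds. The score is $\psi=\kappa X_1T+\varepsilon T$. Its first term is a linear function of $g$, and its second term is orthogonal to $g$. Thus $\Gamma g=\kappa X_1T$, and
\[
\Sigma=\E(\varepsilon^2TT')=I_p,\qquad V=4\E(\psi\psi')=4(1+\kappa^2)I_p.
\]
By Theorem 1(ii), claim (C2) fails.

\medskip\noindent(ii) If $T$ and $X$ are independent, then $w=1$ and $\E G=e$, so $\pi=1$.

Conversely, suppose that $\pi=w$ almost surely. The equality also holds almost everywhere for $P_T\otimes P_X$, which has density $w$ with respect to the joint law. Write
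\[
1/\pi(t,x)=\exp\{\alpha_0+\gamma'x+t'(\alpha+Cx)\},\qquad H(t)=\E\{1/\pi(t,X)\},\quad t\in\R^p.
\]
For $P_T$-almost every $t$ we have $H(t)=\E\{f(t\mid X)\}/f(t)=1$. Since $T$ has a density, the set $\{H=1\}$ has positive Lebesgue measure.

Suppose that some coordinate $(\alpha+CX)_j$ is not almost surely zero. Then
\[
\partial_j^2H(t)=\E\{(\alpha+CX)_j^2/\pi(t,X)\}>0\qquad\text{for all }t.
\]
So $H$ takes the value 1 at most twice on each line parallel to the $j$th axis. By Fubini's theorem, $\{H=1\}$ is a null set, which is a contradiction.

Therefore $\alpha+CX=0$ almost surely, and $w=\pi$ is a function of $X$ alone. But $\E(w\mid X)=\int f(t)\,dt=1$. Hence $w=1$, that is, $T$ and $X$ are independent.

\medskip\noindent(iii) Take $Y(t)=\pi(t,X)-w(t,X)$ and $s(t;\theta)=\theta$. Let $\Theta=[-R,R]$ with $R>\sup_{\mathcal T\times\mathcal X}|\pi-w|$. Assumptions 1--6 hold, with $U=1$. Here $\theta^*=\E(wY)$ and $\theta^\dagger=\E(\pi Y)$. By Theorem 1(i) and part (ii),
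\[
\hat\theta-\theta^*\to_p\E\{(\pi-w)^2\}>0. \tag*{$\square$}
\]

\medskip\noindent\textbf{Remark 1.} The two examples remain counterexamples if the variables in the constraints are standardized with sample moments. The constraints then read $\Pn(zG)=G(\bar T,\bar X)$, and the right side is $e+O_p(n^{-1/2})$. With this vector in place of $e$ in (\ref{primal}) and (\ref{u}), the arguments of A.2 and A.3 are unchanged, except that (\ref{linear}) gains the term $\Gamma g(\bar T,\bar X)$. The limit in Example 1 is the same. In Example 2 the new term is $\kappa\bar X_1\bar T=O_p(n^{-1})$, so the limit law is the same.

\medskip\noindent\textbf{Remark 2.} Assumptions 1--6 do not make $V$ finite. Take $p=1$ and $c=0$ in (\ref{design}), with $\Theta=[-1,1]$. Let $s(t;\theta)=\sin(\theta|t|^{-2/5})$ and $Y(t)=\varepsilon|t|^{-1/5}$, both set to zero at $t=0$. Then $\theta^*=0$, and $\E Y^4=3\E|T|^{-4/5}$ and $U=\E|T|^{-4/5}$ are finite and positive. The function $s(T;\cdot)$ is bounded and smooth, and its Lipschitz constant $|T|^{-2/5}$ is square integrable. Thus Assumptions 1--6 hold, with $b=1$. However, $\E\{\psi(\theta^*)^2\}=\E|T|^{-6/5}=\infty$.

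\subsection*{A.5\enspace Proof of Corollary 1}

Since $T$ has a density, $\E(\pi TT')$ is positive definite. Together with $\E\pi=1$ and $\E(\pi T)=0$, this shows that $M$ is a strictly convex quadratic function. As $T$ is bounded and $\E Y^2<\infty$, Assumption 6$'$ holds. By ignorability, $\E(Y\mid T,X)=\beta'T+r(X)$, and the normal equations give
\[
\theta_1^\dagger=\beta+\{\E(\pi TT')\}^{-1}\E\{\pi T\,r(X)\}.
\]
It remains to show that $\E\{\pi T\,r(X)\}=0$. Under (a), this follows from $\E(\pi g)=0$.

Under (b), let $Q$ be the law of $(T,X)$ weighted by $\pi$, and let $Q_0$ be the product of its marginals. The density of $Q$ with respect to $P_T\otimes P_X$ is $\pi/w$, which is bounded above and away from zero. The same bounds hold for the densities of its marginals with respect to $P_T$ and $P_X$. Therefore $\rho=dQ/dQ_0$ satisfies
\[
\log\rho(t,x)=A_1(t)+B_1(x)+t'Dx
\]
for a matrix $D$ and bounded functions $A_1,B_1$. The laws $Q$ and $Q_0$ have the same marginals, and $T'DX$ has mean zero under both because $\E(\pi g)=0$. It follows that
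\[
\E_{Q_0}\{(\rho-1)\log\rho\}=\E_Q\log\rho-\E_{Q_0}\log\rho=0.
\]
The integrand on the left is positive unless $\rho=1$, so $Q=Q_0$. In the terminology of \citet{bah}, $\pi$ is a generalized stable weight. Hence $\E\{\pi T\,r(X)\}=\E_Q(T)\,\E_Q\{r(X)\}=0$. \hfill$\square$

\end{document}
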